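# Lossless Rounding of Recommendation Lists for Users with Decaying Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Many goals in recommendation, including calibration to a user's interests and fair exposure for items, are easiest to meet with a fractional list, which must then be rounded. For recommendation *sets*, pipage rounding does this at no loss for every submodular objective. For *lists*, where attention decays with position, we know of no counterpart. Kleinberg, Ryu, and Tardos work around the difficulty to obtain a $(1-1/e)$-approximation for calibration, and ask whether this factor is optimal.

In this paper, we prove a lossless rounding theorem for lists. For any attention weights, a polynomial-time algorithm turns a fractional list into a random list without repeats and preserves each item's expected exposure exactly. For all objectives with diminishing returns at once, monotone or not, the expected value is at least that of an explicit extension, which is the multilinear extension when the weights are equal. It follows that the exposure of every genre or group of items is as concentrated as under independent Poisson sampling. We also obtain the optimal approximation ratio for every sublinear divergence-based overlap measure, even under linear constraints on expected exposure. This ratio is the same for lists as for sets.

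## 1 Introduction

A recommendation system distributes a limited amount of user attention among items. Relevance, diversity, and fairness to content producers can all be expressed through this distribution. A common approach is to optimize over fractional assignments of items to positions and then sample a list. The user sees only the sampled list, so we need to know how much of the fractional solution's quality survives.

**Calibrated recommendations.** Steck [18] calls a list *calibrated* if its attention-weighted mixture of genres is close to the user's target mixture. Kleinberg, Ryu, and Tardos [13] stress that this should hold in each session, and not only on average. For items that are mixtures of genres, they give a $(1-1/e)$-approximation under a broad family of *overlap measures*. They ask whether a better factor is possible. Their wider aim is to understand how weights and ordering affect submodular maximization.

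**Rounding under decaying attention.** When all positions carry the same weight, rounding is well understood. Pipage rounding [1, 6] outputs a set of the right size with the right marginals, and it does at least as well as independent sampling for every submodular function. This one fact underlies optimal approximation algorithms as well as concentration bounds [2, 8].

A list is a perfect matching between items and positions, and matchings cannot be rounded in this way. A fractional list may be the average of two lists that differ everywhere and have no other decomposition. A single coin then decides the position of every item (Appendix A). The method of [13] relaxes the matching to a laminar matroid. There an item can be selected for several positions and keeps only the first, so exposures are not preserved.

**The present work: Rounding that preserves exposure.** We preserve the expected *attention* that each item receives, and we allow its distribution over positions to change. This freedom turns out to be enough.

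We define an extension $F$ of any objective $f$ to fractional lists. Each item independently collects a Poisson number of copies of each position, and the upper tail of its total is collapsed to the best weight available to that item. The extension agrees with $f$ on ordinary lists. When the weights are equal, it is the multilinear extension.

**Overview of results.** Our main result, Theorem 4, rounds any fractional list $X$ to a random list whose exposure vector $W$ satisfies
$$\mathbb E f(W)\ \ge\ F(X)$$
for every $f$ with diminishing returns. The algorithm is not told $f$.

The algorithm fills positions from the top. When one item wins the top position, the other items must be compensated for their shares of it, using the shares that the winner gives up. Compensating them proportionally can make their exposures positively correlated. We instead lower a common water level on their exposures. A fixed point of the water level identifies the possible winners, and a Markov chain determines their probabilities. An exchange argument shows that the resulting exposures can always be realized on the remaining positions.

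Section 5 gives three consequences.

- Any lottery over lists can be replaced by one with the same expected exposures, under which every genre's exposure obeys Poisson tail bounds (Corollary 8). Long-run calibration thus yields approximate calibration in a single session.
- For the overlap measure generated by a concave function $h$, we obtain the ratio $\alpha_h=\inf_{s>0}\mathbb E\,h(Ns)/h(s)$ up to any $\varepsilon>0$, where $N$ is Poisson with mean $1$. For sublinear $h$, doing better is NP-hard even for sets (Theorems 9 and 10). This answers the question of [13] for each such measure.
- Every monotone objective with diminishing returns has a $(1-1/e)$-approximation, up to a small additive error, under arbitrary linear constraints on expected exposure (Theorem 11).

## 2 Related Work

Our model is that of [13, 18]. For sets with $0/1$ genre memberships, Barman, Fawzi, and Fermé [2] determine the optimal ratio for concave objectives. They combine pipage rounding with a comparison to Poisson variables in the convex order. Section 5 follows their strategy and uses their hardness theorem. Poisson sampling also appears as a relaxation in [6, 10].

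For bipartite matchings, the dependent rounding of Gandhi et al. [11] gives negative correlation among edges that share a vertex. Chekuri, Vondrák, and Zenklusen [9] obtain concentration for linear functions by giving up a fraction of every marginal. General submodular objectives over perfect matchings are studied in [7]. Our theorem relies on the fact that a position affects the objective only through its weight.

Constraints on expected or amortized exposure were introduced in fair ranking by [3, 17]. They are usually implemented by decomposing either the fractional list [17] or its exposure vector [14] into lists, and these decompositions do not control the variation between sessions. Gorantla et al. [12] enforce prescribed group constraints in every sampled list. Our algorithm needs no knowledge of the groups.

Three ingredients have precedents. Drawing items one at a time with tilted probabilities is the idea of Brewer's method in survey sampling [5]. Newman, Röglin, and Seif [15] change the support of a doubly stochastic matrix while preserving weighted averages. Collapsing an upper tail to its mean is classical in martingale theory [4].

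## 3 Problem Statement and the Capped Poisson Extension

### 3.1 Lists and Exposure

There are $n$ items and $n$ positions, with weights $w_1\ge\dots\ge w_n\ge0$. Lists of length $k$ are modeled by setting $w_j=0$ for $j>k$. A *list* $\pi$ places the items in distinct positions. The *exposure* $W_i=W_i(\pi)$ of item $i$ is the weight of its position.

A *fractional list* is a doubly stochastic matrix $X=(x_{ij})$, with rows for items and columns for positions. The marginals of any lottery over lists form such a matrix. The *row law* $\mu_i$ puts mass $x_{ij}$ on $w_j$ for each $j$. Its mean is $y_i=(Xw)_i$.

**Definition 1 (Diminishing returns).** A function $f:[0,w_1]^n\to\mathbb R$ has *diminishing returns* if

1. it is concave in each coordinate separately, and
2. the change in $f$ from raising one coordinate is nonincreasing in the other coordinates.

Examples include all linear functions, and all functions $h(\sum_i a_iz_i)$ with $h$ concave and $a\ge0$. The class is closed under sums.

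### 3.2 The Convex Order

For random variables or their laws, write $V\preceq V'$ if $\mathbb E\varphi(V)\le\mathbb E\varphi(V')$ for all convex $\varphi$. We use the following standard facts [16, Sections 3.A and 4.A].

- We have $V\preceq V'$ if and only if the means agree and $\mathbb E(r-V)_+\le\mathbb E(r-V')_+$ for all $r$.
- We have $\mathbb Eh(V)\le\mathbb Eh(V')$ for all nondecreasing concave $h$ if and only if $\mathbb E\min(V,r)\le\mathbb E\min(V',r)$ for all $r$.
- Both orders are preserved by mixtures and by sums of independent variables.

Throughout, $N$ is a Poisson variable with mean $1$, independent of everything else. For a law $\mu$, let $\mathrm{CP}(\mu)$ be the law of the sum of $N$ independent draws from $\mu$. By the last fact, $\nu\preceq\mu$ implies $\mathrm{CP}(\nu)\preceq\mathrm{CP}(\mu)$. For a row law, $\mathrm{CP}(\mu_i)$ is the law of
$$Z_i=\sum_jw_jN_{ij},$$
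where the $N_{ij}$ are independent Poisson variables with means $x_{ij}$.

### 3.3 The Extension

Let $\mu$ be a finitely supported law on $[0,\infty)$ whose largest value is $u>0$, and let $Z\sim\mathrm{CP}(\mu)$. Consider the mean of the top $\beta$ fraction of the distribution of $Z$, splitting an atom if necessary. This mean is continuous and strictly decreasing in $\beta$. It is at most $u$ at $\beta=1$, and it tends to infinity as $\beta\to0$. Hence it equals $u$ for exactly one $\beta$.

Replace $Z$ by $u$ on this top fraction, and call the resulting law $\overline{\mathrm{CP}}(\mu)$. If $u=0$, let $\overline{\mathrm{CP}}(\mu)=\mu$. This law has finite support in $[0,u]$, and $\overline{\mathrm{CP}}(\mu)\preceq\mathrm{CP}(\mu)$ by Jensen's inequality.

**Definition 2 (Capped Poisson extension).** For a fractional list $X$, let $\bar Z_i\sim\overline{\mathrm{CP}}(\mu_i)$ be independent, and set
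$$F(X)=\mathbb Ef(\bar Z_1,\dots,\bar Z_n).$$

If $X$ is a list, then $\beta=1$ in each row with positive mean, so $F(X)=f(W)$. If all positive weights equal $w_1$, then $\bar Z_i$ is $w_1$ with probability $y_i/w_1$ and $0$ otherwise. In that case $F$ is the multilinear extension.

**Lemma 3.** *Let $\mu$ have largest value $u$. If $V$ takes values in $[0,u]$ and $V\preceq\mathrm{CP}(\mu)$, then $V\preceq\overline{\mathrm{CP}}(\mu)$.*

*Proof.* We may assume $u>0$. Let $Z\sim\mathrm{CP}(\mu)$ and $\bar Z\sim\overline{\mathrm{CP}}(\mu)$, and let $s\le u$ be the value at which the collapsed tail begins. We show that $\mathbb E(r-V)_+\le\mathbb E(r-\bar Z)_+$ for all $r$.

For $r\le s$, the right side equals $\mathbb E(r-Z)_+$, so the inequality holds. For $r\ge u$, both sides equal $r$ minus the common mean. On $[s,u]$ the left side is convex and the right side is affine, so the inequality follows from its validity at the endpoints. ∎

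## 4 Lossless Rounding of Fractional Lists

**Theorem 4.** *There is a randomized polynomial-time algorithm that, given weights $w$ and a fractional list $X$, outputs a list whose exposure vector $W$ satisfies*
$$\mathbb Ef(W)\ge F(X)$$
*for every $f$ with diminishing returns. In particular, $\mathbb EW=Xw$.*

The algorithm repeats the following step.

**Lemma 5.** *Let $n\ge2$ and $w_1>0$. From $w$ and $X$ we can sample an item $I$, together with a fractional list $X^I$ of the other items on positions $2,\dots,n$, such that for every $f$ with diminishing returns,*
$$\mathbb E\,F^I(X^I)\ge F(X).$$
*Here $F^I$ is the extension of the function obtained from $f$ by fixing coordinate $I$ at $w_1$.*

We first deduce the theorem, and then prove the lemma in three stages.

*Proof of Theorem 4.* We use induction on $n$. If $n=1$ or $w_1=0$, any list works. Otherwise, put the item $I$ from Lemma 5 first and round $X^I$ recursively. Fixing a coordinate preserves diminishing returns, so
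$$\mathbb Ef(W)\ge\mathbb EF^I(X^I)\ge F(X).$$
Taking $f(z)=\pm z_i$ gives $\mathbb EW_i=y_i$. The running time is verified in Appendix B. ∎

For the rest of this section, rescale so that $w_1=1$. Write
$$x_i=x_{i1},\qquad t_i=\sum_{j\ge2}x_{ij}w_j,\qquad y_i=t_i+x_i\le1 .$$

Suppose first that $y_I=1$ for some $I$. Then row $I$ uses only positions of weight $1$, and $\bar Z_I=1$. Choose this item, and for $i\ne I$ and $j\ge2$ set
$$x^I_{ij}=x_{ij}+\frac{x_ix_{Ij}}{1-x_I},$$
omitting the last term if $x_I=1$. This is a fractional list in which the other row laws are unchanged, so Lemma 5 holds with equality. From now on we assume that $y_{\max}=\max_iy_i<1$.

### 4.1 Choosing the Top Item

Think of $x_i$ as item $i$'s *claim* on the top position. We lower a water level $\theta$ from $1$ to $0$. An item whose exposure is above the level gives up its claim until its exposure reaches the level or the claim runs out. Its remaining claim and the total remaining claim are
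$$c_i(\theta)=\min\{x_i,(\theta-t_i)_+\},\qquad R(\theta)=\sum_ic_i(\theta).$$

The function $R$ is continuous and nondecreasing, with $R(0)=0$ and $R=1$ on $[y_{\max},1]$. Let $\theta^*$ be the largest $\theta\in[0,y_{\max}]$ with $R(\theta)\le\theta$. Then $\theta^*<y_{\max}$, and
$$R(\theta^*)=\theta^*,\qquad R(\theta)\ge\theta\quad\text{for all }\theta\in[\theta^*,1].$$

Call item $I$ a *candidate* if $y_I>\theta^*$. At least one candidate exists. For each candidate, set $b_I=\max\{t_I,\theta^*\}$. Since $R(\theta^*)\le b_I\le R(b_I)$, there is a smallest level $\theta_I$ with
$$\theta^*\le\theta_I\le b_I\qquad\text{and}\qquad R(\theta_I)=b_I. \tag{1}$$
We also have
$$t_I+c_I(\theta_I)=b_I. \tag{2}$$
Indeed, if $t_I\ge\theta^*$, then $\theta_I\le t_I$ and so $c_I(\theta_I)=0$. Otherwise $\theta_I=\theta^*\in(t_I,y_I)$, and so $c_I(\theta_I)=\theta^*-t_I$.

When $I$ wins, we lower the level to $\theta_I$ and then raise $I$'s exposure from $b_I$ to $1$. Lowering the level costs item $i$ the amount
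$$\ell_{Ii}=x_i-c_i(\theta_I)\ge0.$$
This is zero unless $i$ is a candidate, because $\theta_I\ge\theta^*$. By (1), we have $\sum_i\ell_{Ii}=1-b_I$, so the losses pay exactly for the raise.

Consider the continuous-time Markov chain on the candidates that moves from $I$ to $i\ne I$ at rate $\ell_{Ii}$. Let $P$ be a stationary distribution. Adding $P_i\ell_{ii}$ to both sides of the balance equation at $i$ gives
$$\sum_IP_I\,\ell_{Ii}=P_i(1-b_i)\qquad\text{for every candidate }i. \tag{3}$$
We draw the winner $I$ from $P$.

### 4.2 Reassigning the Remaining Positions

For $c\in[0,x_i]$, let $\mu_i^c$ be the law obtained from $\mu_i$ by moving mass $x_i-c$ from $1$ to $0$. Its mean is $t_i+c$. The next lemma shows that the remaining positions can give each item its new mean with no more spread than this law has.

**Lemma 6.** *For every candidate $I$, there is a fractional list $X^I$ of the other items on positions $2,\dots,n$ whose row laws satisfy $\nu_i\preceq\mu_i^{c_i(\theta_I)}$.*

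*Proof.* Write $\theta=\theta_I$ and $c_i=c_i(\theta)$. Replace column $1$ by two placeholder columns, $\top$ of weight $1$ and $\bot$ of weight $0$. Consider the nonnegative matrices with the following properties.

- Each of the columns $2,\dots,n$ sums to $1$.
- Row $I$, which we call the *pool*, has no mass in the placeholder columns.
- Each row $i\ne I$ sums to $1$, and its law is $\preceq\mu_i^{c_i}$. It has mass at most $c_i$ in $\top$ and at most $x_i-c_i$ in $\bot$.

These matrices form a compact set. The set is nonempty: take $X$, delete the entry $x_I$, and split each other $x_i$ into $c_i$ and $x_i-c_i$. Choose a member that minimizes the total mass of the pool, and let $m_j$ be the pool's entry in column $j$.

There are $n-1$ other rows and $n-1$ real columns, so the total placeholder mass is $\sum_jm_j$. By (1) and (2), we have $\sum_{i\ne I}c_i=t_I$. The means of the other rows therefore add up to
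$$\sum_{i\neq I}(t_i+c_i)=\sum_it_i=\sum_{j\ge2}w_j.$$
It follows that
$$\text{the mass in }\top\text{ is }\sum_jm_jw_j,\qquad\text{and the mass in }\bot\text{ is }\sum_jm_j(1-w_j). \tag{4}$$

A row with mass in $\bot$ has $c_i<x_i$, so its mean $t_i+c_i$ is at least $\theta$. A row with mass in $\top$ has $c_i>0$, so its mean is at most $\theta$.

Suppose that $m_j>0$ for some $j$, and let $v=w_j$. At least one of the following cases applies.

**Case 1: $v\le\theta$ and $v<1$.** By (4), some row $i$ has mass in $\bot$. Its mean is at least $\theta\ge v$. If $v=0$, let the row replace a little of its mass in $\bot$ by mass from the pool's column $j$. This shrinks the pool and leaves the row law unchanged.

If $v>0$, the row must also have mass in a column of weight $v'>v$. For small $\delta>0$, let it give up mass $\delta v/v'$ in that column and mass $\delta(1-v/v')$ in $\bot$. In exchange it takes mass $\delta$ in column $j$ from the pool. If the column of weight $v'$ is a real column, the mass given up there goes to the pool.

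The row has replaced mass at $0$ and $v'$ by the same total mass at their mean $v$, so its law has decreased in the convex order. No placeholder entry has grown. The pool has shrunk by at least $\delta(1-v/v')>0$.

**Case 2: $v\ge\theta$ and $v>0$.** By (4), some row has mass in $\top$, and its mean is at most $v$. Apply the argument of Case 1 with each weight $z$ replaced by $1-z$, and with $\top$ and $\bot$ interchanged.

Both cases contradict minimality, so the pool is empty. By (4), the placeholder columns are empty too, and what remains is the desired $X^I$. ∎

### 4.3 The Extension Does Not Decrease

We next show that a claim can be treated as an independent coin that lifts the item's exposure to $1$. Let $\delta_1$ denote the point mass at $1$.

**Lemma 7.** *For each item $i$ there is a law $L_i$ on $[0,1]$ such that the mixtures*
$$L_i^c=\Big(1-\frac c{1-t_i}\Big)L_i+\frac c{1-t_i}\,\delta_1,\qquad 0\le c\le1-t_i,$$
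*have the following properties.*

1. *$L_i^{x_i}=\overline{\mathrm{CP}}(\mu_i)$.*
2. *If $c\le x_i$ and $\nu\preceq\mu_i^c$ is finitely supported, then $\overline{\mathrm{CP}}(\nu)\preceq L_i^c$.*

*Proof.* We drop the index $i$. Let $\nu\preceq\mu^c$ and $V\sim\overline{\mathrm{CP}}(\nu)$. Then $V\preceq\mathrm{CP}(\nu)\preceq\mathrm{CP}(\mu^c)$. Also, $V$ is at most the largest value of $\nu$, which is at most the largest value of $\mu$.

If $x=0$, take $L=\overline{\mathrm{CP}}(\mu)$ and apply Lemma 3.

Now suppose $x>0$, so that the largest value of $\mu$ is $1$. Set
$$\rho=\frac{1-y}{1-t-c}=1-\frac{x-c}{1-t-c},\qquad\text{so that}\qquad0<\rho\le 1-(x-c)\le e^{-(x-c)}.$$
Using an independent coin, let $V^+$ equal $V$ with probability $\rho$ and $1$ otherwise. Its mean is $y$.

Let $T=\sum_{j\ge2}w_jN_{ij}$. Then $\mathrm{CP}(\mu^c)$ is the law of $T$ plus an independent Poisson variable with mean $c$. Hence for $r\le1$,
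$$\mathbb E(r-V^+)_+=\rho\,\mathbb E(r-V)_+\le\rho e^{-c}\,\mathbb E(r-T)_+\le e^{-x}\,\mathbb E(r-T)_+=\mathbb E(r-Z)_+ .$$
For $r>1$, we have $\mathbb E(r-V^+)_+=r-y\le\mathbb E(r-Z)_+$. Thus $V^+\preceq Z$, and Lemma 3 gives
$$V^+\preceq\bar Z. \tag{5}$$

Apply (5) with $c=0$ and $\nu=\mu^0$, using the convex functions $z^m$ on $[0,1]$ and letting $m\to\infty$. This gives
$$\Pr[\bar Z=1]\ge\Pr[V^+=1]\ge \frac{x}{1-t}.$$
Since $x/(1-t)<1$, property 1 defines a probability law $L$.

For general $c\le x$, the definition of $\rho$ gives $\rho L^c+(1-\rho)\delta_1=L^x$. Therefore (5) reads
$$\rho\,\overline{\mathrm{CP}}(\nu)+(1-\rho)\delta_1\ \preceq\ \rho L^c+(1-\rho)\delta_1 .$$
Cancelling the common term and dividing by $\rho$ proves property 2. ∎

*Proof of Lemma 5.* Draw $I$ as in Section 4.1, and take $X^I$ from Lemma 6. Fix $f$. Let $\Phi(c)$ be the expectation of $f$ when its coordinates are independent with laws $L_i^{c_i}$. Then $\Phi$ is multilinear, and $\Phi(x_1,\dots,x_n)=F(X)$ by Lemma 7.

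The derivative $\partial_i\Phi$ is $1/(1-t_i)$ times the expected change in $f$ from raising coordinate $i$ from a draw of $L_i$ to $1$. Increasing another entry of $c$ makes that other coordinate stochastically larger. By diminishing returns, $\partial_i\Phi(c)$ is therefore nonincreasing in $c$. For each candidate $i$, define
$$\gamma_i=\partial_i\Phi\big(c(\theta_i)\big).$$

We first bound the effect of raising the winner. By Lemmas 6 and 7, we have $\overline{\mathrm{CP}}(\nu_i)\preceq L_i^{c_i(\theta_I)}$ for every $i\ne I$. Since $f$ is concave in each coordinate, we can replace these laws one at a time without increasing the expectation. Fixing coordinate $I$ at $1$ amounts to setting $c_I=1-t_I$, which by (2) exceeds $c_I(\theta_I)$ by $1-b_I$. Hence
$$F^I(X^I)\ \ge\ \Phi\big(c(\theta_I)\big)+(1-b_I)\gamma_I. \tag{6}$$

Next we bound the effect of lowering the level. The path $c(\theta)$ is piecewise linear and $c(1)=(x_1,\dots,x_n)$, so
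$$F(X)-\Phi\big(c(\theta_I)\big)=\sum_i\int_{\theta_I}^1\partial_i\Phi\big(c(\theta)\big)\,c_i'(\theta)\,d\theta .$$
Suppose that $c_i'(\theta)>0$ at some $\theta>\theta_I$. Then $t_i<\theta<y_i$ and $\theta>\theta^*$. So $i$ is a candidate, and $\theta\ge b_i\ge\theta_i$ by (1). This gives $\partial_i\Phi(c(\theta))\le\gamma_i$, and therefore
$$\Phi\big(c(\theta_I)\big)\ \ge\ F(X)-\sum_i\ell_{Ii}\gamma_i, \tag{7}$$
where the sum is over candidates.

Finally, combine (6) and (7) and average over $I$. By (3),
$$\mathbb EF^I(X^I)\ \ge\ F(X)+\sum_i\gamma_i\Big(P_i(1-b_i)-\sum_IP_I\ell_{Ii}\Big)=F(X).\qquad∎$$

## 5 Calibration with Distributional Genres

We now return to the model of [13]. The weights sum to $1$, item $i$ has a distribution $q_i$ over genres, and the user has a target distribution $p$. A list induces the genre distribution $q(\pi)=\sum_iW_i(\pi)\,q_i$.

### 5.1 Calibration within a Single Session

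**Corollary 8.** *The exposures produced by Theorem 4 have nonpositive pairwise covariances. For every $a\ge0$, they satisfy*
$$\sum_ia_iW_i\ \preceq\ \sum_{i,j}a_iw_jN_{ij}. \tag{8}$$
*In particular, let $\sigma^2=\sum_{i,j}x_{ij}a_i^2w_j^2$ and $b=\max\{a_iw_j:x_{ij}>0\}$. Then $\sum_ia_iW_i$ has variance at most $\sigma^2$, and for $r>0$,*
$$\Pr\Big[\Big|\sum_ia_i(W_i-y_i)\Big|\ge r\Big]\le2\exp\Big(-\frac{r^2}{2\sigma^2+2br/3}\Big).$$

*Proof.* For the covariances, take $f(z)=-z_iz_{i'}$. For (8), take $f(z)=-\varphi(\sum_ia_iz_i)$ with $\varphi$ convex, and use $\sum_ia_i\bar Z_i\preceq\sum_ia_iZ_i$. Applying (8) to the square gives the variance bound. Applying it to exponentials gives, for every real $\lambda$,
$$\log\mathbb E\,e^{\lambda\sum_ia_i(W_i-y_i)}\le\sum_{i,j}x_{ij}\big(e^{\lambda a_iw_j}-1-\lambda a_iw_j\big).$$
The tail bound follows as in the usual proof of Bernstein's inequality. ∎

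Suppose that some lottery is calibrated in the long run, meaning that $\mathbb Eq(\pi)=p$. Round its marginals, and apply the variance bound with $a_i=q_i(g)$ for each genre $g$. We obtain a lottery with the same expected exposures and with
$$\mathbb E\,\|q(\pi)-p\|_2^2\ \le\ \sum_jw_j^2 .$$
This bound does not depend on the number of items or genres.

### 5.2 Optimal Approximation for Divergence-Based Overlap Measures

Let $h:[0,\infty)\to[0,\infty)$ be continuous, concave, and nondecreasing, with $h(0)=0<h(1)$. Define
$$G_h(p,q)=\sum_{g:\,p(g)>0}p(g)\,h\!\left(\frac{q(g)}{p(g)}\right),\qquad\alpha_h=\inf_{s>0}\frac{\mathbb E\,h(Ns)}{h(s)}\ \ge\ 1-\frac1e .$$
This is the form of the overlap measures that [13] derives from bounded monotone $f$-divergences. The Hellinger overlap has $h(z)=\sqrt z$, and the total variation overlap has $h(z)=\min(z,1)$. Steck's KL divergence with smoothing parameter $\eta$ is a constant minus $G_h$, where $h(z)=\log(1+(1-\eta)z/\eta)$. We assume that $h$ can be evaluated to any relative precision in polynomial time.

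We also allow a polytope $\mathcal Y$, given by linear inequalities, and call a lottery *feasible* if $\mathbb EW\in\mathcal Y$. Such constraints can require a level of expected relevance, or guarantee exposure to items and producers. We assume that a feasible lottery exists.

**Theorem 9.** *For any weights and any $\varepsilon>0$, we can sample from a feasible lottery $\pi$, in time polynomial in the input size and $1/\varepsilon$, such that for every feasible lottery $\pi^*$,*
$$\mathbb E\,G_h\big(p,q(\pi)\big)\ \ge\ (1-\varepsilon)\,\mathbb E\,G_h\big(p,N\cdot q(\pi^*)\big)\ \ge\ (1-\varepsilon)\,\alpha_h\,\mathbb E\,G_h\big(p,q(\pi^*)\big).$$

*Proof.* The second inequality is immediate from the definition of $\alpha_h$. For the first, consider only genres with $p(g)>0$, and write
$$h_g(z)=p(g)\,h\big(z/p(g)\big),\qquad\hat h_g(z)=\mathbb E\,h_g(Nz),\qquad a^g_{ij}=w_jq_i(g).$$
Let $\mathcal S=\{1,(1+\varepsilon)^{-1},(1+\varepsilon)^{-2},\dots\}$, continued until it passes below every positive $a^g_{ij}$. Solve the following linear program over fractional lists $X$ and variables $\lambda_{gs}\ge0$ for $s\in\mathcal S$:
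$$\begin{aligned}\text{maximize}\quad&\sum_{g,s}\lambda_{gs}\,\hat h_g(s)\\ \text{subject to}\quad&Xw\in\mathcal Y,\\ &\sum_s\lambda_{gs}\le1&&\text{for all }g,\\ &\sum_s\lambda_{gs}\min(s,r)\le\sum_{i,j}x_{ij}\min(a^g_{ij},r)&&\text{for all }g\text{ and all }r\in\mathcal S.\end{aligned}$$

Given $\pi^*$, let $X$ be its marginals, and let $\lambda_{gs}$ be the probability that $q(\pi^*)(g)$ rounds down to $s$ in $\mathcal S$. This solution is feasible because $\min(\cdot,r)$ is subadditive. Each $\hat h_g$ is concave and nondecreasing and vanishes at $0$. So the program has value at least $\mathbb E\,G_h(p,N\cdot q(\pi^*))/(1+\varepsilon)$.

Now take an optimal solution and round $X$ by Theorem 4. The resulting lottery is feasible. Fix a genre $g$. By (8),
$$\mathbb E\,h_g\big(q(\pi)(g)\big)\ge\mathbb E\,h_g(Y),\qquad\text{where }Y=\sum_{i,j}a^g_{ij}N_{ij}.$$
The variable $Y$ is a sum of $\mathrm{Poisson}(n)$ independent jumps, whose law puts mass $x_{ij}/n$ on $a^g_{ij}$. Define $Y'$ in the same way, from the jump law that puts mass $\lambda_{gs}/n$ on $s$ and the rest on $0$.

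The last constraint of the program holds for every $r\ge0$. Indeed, its right side is concave and nondecreasing in $r$, while its left side is affine between consecutive points of $\mathcal S\cup\{0\}$ and constant beyond $1$. By the facts in Section 3.2, $\mathbb Eh_g(Y)\ge\mathbb Eh_g(Y')$.

By Poisson thinning, $Y'$ has the law of $S_1+\dots+S_N$, where the $S_l$ are independent, equal $s$ with probability $\lambda_{gs}$, and are $0$ otherwise. For $m\ge1$, concavity gives $h_g(S_1+\dots+S_m)\ge\frac1m\sum_lh_g(mS_l)$. Hence
$$\mathbb E\,h_g(Y')\ge\mathbb E\,h_g(NS_1)=\sum_s\lambda_{gs}\hat h_g(s).$$
Summing over $g$ shows that the lottery attains the value of the program.

Since $h(ms)\le m\,h(s)$, the coefficients $\hat h_g(s)$ can be computed to relative error $\varepsilon$ by truncating the Poisson series. Rescaling $\varepsilon$ absorbs this error. ∎

The matching lower bound comes from the following result of [2, Theorem 4]. Let $\varphi$ be nondecreasing and concave on the nonnegative integers, with $\varphi(0)=0$, $\varphi(1)=1$, and $\varphi(z)=o(z)$. Given sets $T_1,\dots,T_n\subseteq[m]$ and an integer $k$, consider choosing $k$ sets to maximize the sum, over $g\in[m]$, of $\varphi$ applied to the number of chosen sets containing $g$. For every $\varepsilon>0$, it is NP-hard to approximate this problem within a factor better than
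$$\inf_{z\in\{1,2,\dots\}}\frac{\mathbb E\,\varphi(\mathrm{Poisson}(z))}{\varphi(z)}+\varepsilon.$$
The infimum is at most $\mathbb E\varphi(N)$.

**Theorem 10.** *If $h(z)=o(z)$ as $z\to\infty$, then for every $\varepsilon>0$ it is NP-hard to approximate $\max_\pi G_h(p,q(\pi))$ within a factor $\alpha_h+\varepsilon$. This holds even when all positive weights are equal.*

*Proof.* Choose a rational $s>0$ with $\mathbb Eh(Ns)/h(s)\le\alpha_h+\varepsilon/2$, and let $\varphi(z)=h(zs)/h(s)$. Given a coverage instance, set $w_1=\dots=w_k=1/k$ and $\delta=1/(m(1+sk))$.

The genres are $[m]$ and two extra genres $g_0,g_1$. The target $p$ puts mass $\delta$ on each genre in $[m]$ and the rest on $g_0$. Item $i$ puts mass $sk\delta$ on each genre in $T_i$ and the rest on $g_1$. The extra genres contribute nothing to $G_h$. So the overlap of a list is $\delta h(s)$ times the coverage value of its first $k$ items. ∎

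Thus the factor $1-1/e$ of [13] is optimal for the total variation overlap. For $h(z)=z^\beta$ with $0<\beta<1$, the optimal factor is $\mathbb EN^\beta$, which is about $0.773$ for the Hellinger overlap. For every $h$ covered by Theorem 10, neither decaying attention nor exposure constraints lower the optimal factor.

### 5.3 General Monotone Objectives

**Theorem 11.** *Let $f$ be a nonnegative, nondecreasing function with diminishing returns, given by a value oracle. Let $\mathrm{OPT}$ be the best expected value of a feasible lottery, and let $B=\max_\pi f(W(\pi))$. In time polynomial in the input size and $1/\varepsilon$, we can sample from a feasible lottery with*
$$\mathbb Ef(W)\ge(1-1/e)\,\mathrm{OPT}-\varepsilon B.$$

*Proof.* For a set $A$ of item–position pairs, let $\psi(A)$ be the value of $f$ when each item receives the largest weight paired with it in $A$, or $0$ if there is none. As in [13], the function $\psi$ is monotone and submodular. For a nonnegative matrix $X$, let $A=\{(i,j):N_{ij}>0\}$ and $\Psi(X)=\mathbb E\psi(A)$.

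We have $\partial_{ij}\Psi(X)=\mathbb E[\psi(A\cup\{(i,j)\})-\psi(A)]$. The quantity inside the expectation lies in $[0,B]$, and the second derivatives of $\Psi$ lie in $[-B,0]$. If $X^*$ holds the marginals of an optimal lottery, then submodularity and monotonicity give
$$\langle\nabla\Psi(X),X^*\rangle\ge\mathrm{OPT}-\Psi(X).$$

Run the continuous greedy algorithm [6] from $X=0$ for $m=\lceil n^2/\varepsilon\rceil$ steps. Each step estimates the gradient by sampling and adds $D/m$ to $X$, where $D$ is the best fractional list for this estimate subject to $Dw\in\mathcal Y$. With polynomially many samples, a step increases $\Psi$ in expectation by at least $(\mathrm{OPT}-\Psi(X)-\varepsilon B)/m$. The final $X$ is a fractional list with $Xw\in\mathcal Y$, and $\mathbb E\Psi(X)\ge(1-1/e)\mathrm{OPT}-\varepsilon B$.

Let $u_i$ be the largest value of $\mu_i$. The largest weight paired with item $i$ in $A$ is at most $\min(Z_i,u_i)$, which is at most $\bar Z_i$ in the construction of Section 3.3. Hence $F(X)\ge\Psi(X)$, and Theorem 4 completes the proof. ∎

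## 6 Conclusion

We have shown that fractional recommendation lists can be rounded without loss, under any decay of attention and for all objectives with diminishing returns at once. The rounding preserves expected exposure, concentrates the exposure of every group, and gives lists the same optimal calibration guarantees as sets.

Several questions remain. Our algorithm solves a linear program for each position, and a direct combinatorial form of Lemma 6 would make it faster. We do not know whether the exposures can be made negatively associated while keeping the guarantee of Theorem 4. Finally, our hardness result uses equal weights, and particular attention profiles may allow better ratios.

## References

[1] A. Ageev and M. Sviridenko. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.* 8, 2004.

[2] S. Barman, O. Fawzi, and P. Fermé. Tight approximation guarantees for concave coverage problems. STACS 2021. arXiv:2010.00970.

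[3] A. Biega, K. Gummadi, and G. Weikum. Equity of attention: Amortizing individual fairness in rankings. SIGIR 2018.

[4] D. Blackwell and L. Dubins. A converse to the dominated convergence theorem. *Illinois J. Math.* 7, 1963.

[5] K. Brewer. A simple procedure for sampling πpswor. *Austral. J. Statist.* 17, 1975.

[6] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.* 40, 2011.

[7] C. Chekuri, L. Rohwedder, N. Singer, J. Vondrák, and R. Zenklusen. Submodular maximization over bipartite perfect matchings and matroid intersection bases. arXiv:2609.21696, 2026.

[8] C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. FOCS 2010.

[9] C. Chekuri, J. Vondrák, and R. Zenklusen. Multi-budgeted matchings and matroid intersection via dependent rounding. SODA 2011.

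[10] S. Dughmi, T. Roughgarden, and Q. Yan. From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions. STOC 2011.

[11] R. Gandhi, S. Khuller, S. Parthasarathy, and A. Srinivasan. Dependent rounding and its applications to approximation algorithms. *J. ACM* 53, 2006.

[12] S. Gorantla, A. Mehrotra, A. Deshpande, and A. Louis. Sampling individually-fair rankings that are always group fair. arXiv:2306.11964, 2023.

[13] J. Kleinberg, E. Ryu, and É. Tardos. Calibrated recommendations for users with decaying attention. arXiv:2302.03239, 2023.

[14] T. Kletti, J.-M. Renders, and P. Loiseau. Introducing the expohedron for efficient Pareto-optimal fairness-utility amortizations in repeated rankings. WSDM 2022.

[15] A. Newman, H. Röglin, and J. Seif. The alternating stock size problem and the gasoline puzzle. *ACM Trans. Algorithms* 14, 2018.

[16] M. Shaked and J. G. Shanthikumar. *Stochastic Orders.* Springer, 2007.

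[17] A. Singh and T. Joachims. Fairness of exposure in rankings. KDD 2018.

[18] H. Steck. Calibrated recommendations. RecSys 2018.

## A Limits on Stronger Rounding Guarantees

One might try to strengthen Theorem 4 by preserving all of $X$, by preserving exposures under two attention profiles at once, or by comparing with independent draws from the row laws. A single example rules out all three.

Let $n\ge3$ and $w_j=2^{-j}$. Let $X$ place item $i$ in positions $i$ and $i+1$ (cyclically) with probability $1/2$ each, and let $Y=\sum_{i<n}W_i/w_i$. By Corollary 8, our rounding has $\operatorname{Var}Y\le5(n-1)/8$.

**Proposition 12.** *In this example, the following hold.*

1. *Every lottery that matches the expected exposures of $X$ under both $(w_j)$ and $(w_j^2)$ has $\operatorname{Var}Y=(n-1)^2/16$. This includes every lottery with marginals $X$.*
2. *No lottery satisfies the inequality of Theorem 4 if the $\bar Z_i$ are replaced by independent draws from the row laws.*

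*Proof.* For part 1, fix $i<n$. The quantity $(W_i-w_i)(W_i-w_{i+1})$ is nonnegative and has mean zero. So item $i$ is in position $i$ or $i+1$, and its mean exposure forces each to have probability $1/2$. If item $i<n-1$ is in position $i+1$, then item $i+1$ must be in position $i+2$. These events are nested and equally likely, so they coincide almost surely. Hence $Y$ equals $n-1$ or $(n-1)/2$, each with probability $1/2$.

For part 2, the functions $\pm z_i$ would force $\mathbb EW_i=y_i$, and the function $-z_i^2$ would force $\mathbb EW_i^2\le\sum_jx_{ij}w_j^2$. Both sides of this inequality sum over $i$ to $\sum_jw_j^2$, so equality holds for each $i$ and part 1 applies. But the function $-(\sum_{i<n}z_i/w_i)^2$ would give $\operatorname{Var}Y\le(n-1)/16$, a contradiction. ∎

## B Running Time

Assume that $w$ and $X$ are rational. There are at most $n$ rounds. In each round, $R$ is piecewise linear with at most $2n$ breakpoints and with integer slopes of at most $n$. So $\theta^*$ and the levels $\theta_I$ can be found by scanning its pieces. The distribution $P$ is a solution of the linear system (3), together with $P\ge0$ and $\sum_IP_I=1$.

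All laws in Lemma 6 are supported on $\{0,1,w_2,\dots,w_n\}$. For such laws, the relation $\preceq$ amounts to equality of means and one linear inequality at each of these points. We can therefore take $X^I$ to be a vertex of an explicit polytope. The same is true in the case $y_I=1$, where we require that the other row laws be unchanged.

The coefficient matrix of this polytope depends only on $w$. Its right-hand side is affine in $X$ and $\theta_I$, with coefficients that depend only on $w$. By Cramer's rule and the bound on the slopes of $R$, each round multiplies the common denominator of the fractional list by an integer whose length is polynomial in $n$ and the length of $w$. The probabilities $P$ are not carried into later rounds. All numbers thus have polynomial length, and each winner can be drawn exactly in expected polynomial time.
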